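# Converse Bounds and Third-Order Rates for Probabilistic Amplitude Shaping with Linear Codes and Symmetric Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove converses for Probabilistic Amplitude Shaping (PAS) that hold for every systematic binary affine code, every decoder that commutes with the addition of codewords, and every distribution matcher, including matchers designed for the code. The channel is discrete and memoryless, channel and demapper are symmetric in the signs, and separately demapped bit levels are randomly interleaved. We obtain a strong converse and a sphere-packing bound. For a fixed amplitude composition, PAS meets this bound above a critical rate when the parity fits into the signs. Under positivity and nondegeneracy conditions, and when the signs leave room for the parity, we determine the optimal number of information bits up to $O(1)$. The third-order term is $\frac{1-k}{2}\log n$, where $k$ counts the shaping constraints that the decoder cannot evaluate from its input. A decoder list of order $n^{k/2}$ is necessary and sufficient to raise this term to $\frac12\log n$.

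## I. Introduction

PAS [2] places a distribution matcher in front of a systematic Forward Error Correction (FEC) code, whose decoder then ignores the matcher. Amjad [1] derived achievable rates and error exponents for this architecture with constant composition matchers, and left more general matchers open. Other achievability results are in [3], [4], and the effect of decoding over a larger codebook is studied for random ensembles in [5].

At finite blocklength it is customary to subtract the *rate loss* of the matcher from the asymptotic rate [6], [7]. Logarithmic lower bounds on the rate loss are known [8], [9], but they concern the matcher alone. They do not imply a loss for the system: with maximum likelihood decoding, constant composition codes attain the same third-order term $\frac12\log n$ as unrestricted codes [10]–[13]. Nor do they exclude a matcher that selects the codewords which a particular FEC code protects best.

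This work optimizes the matcher, the affine code and the symmetric decoder jointly, for a given demapper. In the model of Sec. III and under the conditions of Th. 3, the largest number of messages at error probability $\epsilon$ satisfies
$$
\log M^*(n,\epsilon,L)=nC-\sqrt{nV}\,Q^{-1}(\epsilon)+\frac{1-k}{2}\log n+\log L+O(1) \tag{1}
$$
for list sizes $1\le L\le n^{k/2}$. The constants $C$, $V$ and $k$ are explicit. For ordinary bit-wise demappers and an active power constraint, $k=2$ unless the optimal amplitude distribution is Maxwell–Boltzmann. Decoupling then costs $\log n$ bits, whatever matcher is used. To our knowledge, no converse of this precision was known for PAS.

The converse combines the threshold argument of Verdú and Han [14] with a count of correctable error patterns. Converses for group codes go back to Ahlswede [15]. The conditional entropy in $C$ is a level-wise version of the asymmetric information proposed as a performance predictor in [16]. Using the matcher to select from a decoder list is known from polar-coded PAS [17]. The new step is to show that each constraint hidden from the decoder gains a factor $n^{-1/2}$ in the threshold bound.

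Sec. II collects two estimates and Sec. III defines the model. Sec. IV treats rates and error exponents. Secs. V and VI prove the two halves of (1). Sec. VII returns to the particular decoder of [1].

## II. Preliminaries

Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the Gaussian tail function. The letter $c$ denotes positive constants, and $\mathrm{poly}(n)$ denotes a polynomial factor. For an $n$-type $T$ on $d+1$ letters, the type set has size $\binom{n}{nT}=2^{nH(T)}$ up to $\mathrm{poly}(n)$. If the entries of $T$ are bounded away from zero, Stirling's formula gives
$$
\binom{n}{nT}=\Theta\big(n^{-d/2}2^{nH(T)}\big). \tag{2}
$$

**Lemma 1.** Let $(\alpha_i,\beta_i)\in\mathbb R\times\mathbb R^d$, $i\le n$, be independent, centered and uniformly bounded. Suppose $\sum_i\operatorname{Var}\alpha_i=nv$ with $v$ bounded away from zero. Then, uniformly in $w$,
$$
\Pr\Big[\sum_i\alpha_i-\frac cn\Big\|\sum_i\beta_i\Big\|^2\ge w\Big]=Q\Big(\frac{w}{\sqrt{nv}}\Big)+O(n^{-1/2}).
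$$

*Proof.* We use [18, Th. 2.1]. Let $S=\sum_i g_i$ be a sum of independent centered variables with total variance one. Then the Kolmogorov distance of $S+\Delta$ from the standard normal law is at most
$$
6.1\sum_i\mathbb E|g_i|^3+\mathbb E|S\Delta|+\sum_i\mathbb E|g_i(\Delta-\Delta_i)|,
$$
where $\Delta_i$ is any variable that does not depend on the $i$-th observation.

Take $g_i=\alpha_i/\sqrt{nv}$, let $\Delta$ be the quadratic term divided by $\sqrt{nv}$, and obtain $\Delta_i$ by omitting $\beta_i$. Then $g_i=O(n^{-1/2})$, $\mathbb E\Delta^2=O(1/n)$ and $\mathbb E|\Delta-\Delta_i|=O(1/n)$. ∎

**Lemma 2.** Let $\mathbb L'\subseteq\mathbb L$ be fixed lattices whose ranks differ by $g$. Uniformly in the vector $w$,
$$
\sum_{\mathcal Z}\ \max_{v\in\mathcal Z}2^{-c\|v\|^2/n}=O(n^{g/2}),
$$
where $\mathcal Z$ runs over the cosets of $\mathbb L'$ in $w+\mathbb L$.

*Proof.* Project orthogonally along the span of $\mathbb L'$. This does not increase norms, and it maps the cosets with bounded multiplicity to a shifted lattice of rank $g$. ∎

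## III. PAS with a Symmetric FEC Decoder

### A. Channel and Demapper

As in [1], the input alphabet is $\mathcal X=\mathcal A\times\mathcal S$, with amplitudes $\mathcal A=\{0,1\}^{b-p}$ and signs $\mathcal S=\{0,1\}^p$. The memoryless channel $P_{Y|X}$ has a finite output alphabet.

The $b$ label bits are partitioned into $m$ *levels*, so that $x=(x_1,\dots,x_m)$ with $x_j\in\mathcal B_j$. For each level the demapper produces a hard decision $\hat x_j(y)\in\mathcal B_j$ and a reliability $\lambda_j(y)$ with finite range $\mathcal R_j$. These functions are arbitrary; in particular they may be based on a wrong prior.

Bit-metric decoding is the case $m=b$, where $\hat x_j$ and $\lambda_j$ are the sign and magnitude of a log-likelihood ratio (LLR). Symbol-metric decoding is the case $m=1$. Constant reliabilities give hard-decision decoding.

Define the error $z_j=x_j\oplus\hat x_j(y)$ and put $\xi(x,y)=(\lambda_j,z_j)_{j\le m}$. We assume *sign symmetry*: the law of $\xi$ given $X=(a,s)$ depends only on $a$. Denote this law by $W(\xi|a)$. The assumption holds for ASK with a reflected labeling on the Gaussian channel, if quantizer and demapper are mirror symmetric and the quantizer has a threshold at zero.

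### B. Encoder and Decoder

An interleaver $\Pi$ permutes the $n$ time indices of each level, independently and uniformly. A word $x^n$ can be transmitted if $\mathbf H\Pi x^n=\sigma$. The binary matrix $\mathbf H$ has $r\le pn$ rows, and its sign columns have rank $r$. Every amplitude sequence therefore belongs to exactly $2^{pn-r}$ such words. The affine codes of [1] have $r=pn$; for smaller $r$ some signs carry data.

The *codebook* is any set of $M$ of these words, used with equal probability. It may depend on the code, the decoder and $\Pi$. This includes every invertible matcher with uniform messages, with or without the permuter of [1].

Shaping constraints are given by a nonempty polytope of amplitude distributions,
$$
\mathcal P=\{P:\ \mathbb E_Pf_\nu\le\Gamma_\nu\text{ for all }\nu\}.
$$
Each transmitted amplitude type must lie within distance $B/n$ of $\mathcal P$, where $B\ge|\mathcal A|$ is a fixed rounding tolerance. Examples are a power constraint and, for Constant Composition Distribution Matching (CCDM), a single point.

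The FEC decoder $g$ sees the interleaved reliabilities and hard decisions, but not $\Pi$. It returns at most $L$ codewords, from which an arbitrary final stage selects one. We require $g$ to be *symmetric*:
$$
g(\lambda,\hat x\oplus w)=g(\lambda,\hat x)\oplus w\qquad\text{for all }w\in\ker\mathbf H. \tag{3}
$$
This is the property behind the all-zero codeword assumption [19]. It is shared by syndrome decoding, belief propagation and maximization of an additive metric. Random tie-breaking is covered by conditioning on it.

Let $M^*(n,\epsilon,L)$ be the largest $M$ for which some such system has error probability $P_e\le\epsilon$, averaged over the message and $\Pi$.

**Remark 1.** For $m=1$ the interleaver has no effect, since the codebook can undo it. The mismatched MAP decoder of [1] belongs to this case. Take $\hat x(y)$ to be a symbol of largest metric, and $\lambda(y)$ to be the vector of normalized metrics of the symbols $\hat x(y)\oplus z$.

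Let $\Omega=\{(a,\xi):W(\xi|a)>0\}$. For a distribution $T$ on $\Omega$ with amplitude marginal $T_A$, define
$$
h(T)=\sum_{j=1}^mH(Z_j|\Lambda_j),\qquad J(T)=H(T_A)+p-h(T),\qquad D(T)=D(T\|T_A\times W).
$$
We abbreviate $h(P)=h(P\times W)$ and $J(P)=J(P\times W)$, and set
$$
C=\max_{P\in\mathcal P}J(P).
$$

## IV. General Matchers: Converse and Error Exponent

Let $\hat T$ be the joint type of the transmitted amplitudes and $\xi^n$. For a joint type $T$, let $\tau_T$ be the collection of its $(\lambda_j,z_j)$-marginals and $\mu_T$ the collection of its $\lambda_j$-marginals. For fixed reliabilities compatible with $\tau$, let $N(\tau)$ be the number of error patterns with level types $\tau$.

**Lemma 3.** Every system has weights $\theta(\tau)\ge0$, summing to at most one over the $\tau$ with any given $\mu$, such that for every set $\mathcal E$ of joint types
$$
P_e\ge\Pr[\hat T\in\mathcal E]-\frac LM\sum_{T\in\mathcal E}\theta(\tau_T)G(T), \tag{4}
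$$
where
$$
G(T)=\frac{2^{pn}}{N(\tau_T)}\binom{n}{nT}\prod_{(a,\xi)\in\Omega}W(\xi|a)^{nT(a,\xi)}\le\mathrm{poly}(n)\,2^{n[J(T)-D(T)]}. \tag{5}
$$

*Proof.* Fix $x_0$ with $\mathbf Hx_0=\sigma$ and let
$$
\mathcal K=\{(\lambda,z):x_0\in g(\lambda,x_0\oplus z)\}.
$$
By (3), the transmitted word is listed exactly when $\Pi\xi^n\in\mathcal K$. Moreover, for $w\in\ker\mathbf H$ we have $(\lambda,z\oplus w)\in\mathcal K$ exactly when $x_0\oplus w\in g(\lambda,x_0\oplus z)$. For each $\lambda$, the set $\mathcal K$ thus contains at most $L$ patterns per coset, and at most $L2^r$ in total.

The probability over $\Pi$ that $\Pi\xi^n\in\mathcal K$ depends only on the level types $\tau$ of $\xi^n$. Call it $\kappa(\tau)$. Averaging the count above over $\Pi$ shows that
$$
\theta(\tau)=\frac{N(\tau)\kappa(\tau)}{L2^r}
$$
sums to at most one for each $\mu$. Now
$$
\begin{aligned}
\Pr[\hat T\in\mathcal E]-P_e
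&\overset{(a)}{\le}\Pr[\hat T\in\mathcal E,\ \Pi\xi^n\in\mathcal K]\\
&\overset{(b)}{\le}\frac{2^{pn-r}}{M}\sum_{a^n\in\mathcal A^n}\Pr[\hat T\in\mathcal E,\ \Pi\xi^n\in\mathcal K\mid a^n]\\
&\overset{(c)}{=}\frac LM\sum_{T\in\mathcal E}\theta(\tau_T)G(T),
\end{aligned}
$$
where

- (a) holds because a correct decision requires the transmitted word to be listed.
- (b) enlarges the codebook to the whole code for each $\Pi$ and uses sign symmetry. In the resulting sum, $\xi^n\sim W^n(\cdot|a^n)$ is independent of $\Pi$.
- (c) groups the terms by joint type. ∎

For test channels $\tilde W$ supported on $\Omega$, define
$$
\begin{aligned}
E_{sp}(R,P)&=\inf\{D(P\times\tilde W):J(P\times\tilde W)<R\},\\
E_r(R,P)&=\min_{\tilde W}\big\{D(P\times\tilde W)+[J(P\times\tilde W)-R]^+\big\}.
\end{aligned}
$$
Let $\tilde W_1$ minimize $D+J$, and put $R_{cr}(P)=J(P\times\tilde W_1)$.

**Theorem 1.** Consider the systems of Sec. III with $\frac1n\log M\to R$ and $\log L=o(n)$.

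1. If $R>C$, then $P_e\to1$.
2. Always $\limsup-\frac1n\log P_e\le\sup_{P\in\mathcal P}E_{sp}(R,P)$.
3. If $P\in\mathcal P$ and $H(P)\le R\le H(P)+p$, then CCDM with $L=1$ achieves the exponent $E_r(R,P)$. This exponent is positive for $R<J(P)$ and equals $E_{sp}(R,P)$ for $R>R_{cr}(P)$.

*Proof.* **Converse:** For part 1, take $\mathcal E=\{T:J(T)\le(R+C)/2\}$. Its probability tends to one by the law of large numbers, and the subtracted term in (4) tends to zero.

For part 2, some amplitude type $P_n$ is transmitted with probability at least $1/\mathrm{poly}(n)$. Pass to a subsequence that realizes the limit superior and on which $P_n\to P\in\mathcal P$. Given $\tilde W$ with $J(P\times\tilde W)<R$, choose types $T_n\to P\times\tilde W$ with marginal $P_n$, and take $\mathcal E=\{T_n\}$. The first term of (4) is at least $2^{-nD(T_n)}/\mathrm{poly}(n)$. The second is exponentially smaller by (5).

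**Code Construction:** Draw $\mathbf H$ and $\sigma$ uniformly, conditioned on the rank requirement. This requirement has probability above $1/4$, so
$$
\Pr[\mathbf Hw=0]\le4\cdot2^{-r}\qquad(w\ne0). \tag{6}
$$
Take $r/n\to H(P)+p-R$.

**Encoder:** Use all codewords whose amplitudes have a fixed type tending to $P$. Since $\sigma$ is uniform, the transmitted signs are uniform and the transmitted word is independent of $(\mathbf H,\Pi)$.

**Decoder:** Following Csiszár [20], choose an error pattern with the observed syndrome and the smallest empirical value of $h$.

**Analysis:** At most $\mathrm{poly}(n)2^{nh(\hat T)}$ patterns compete with the true one. Applying (6) and summing over $\hat T$ gives the exponent $E_r$. Its positivity follows from continuity.

Finally, $D$ and $J$ are convex in $\tilde W$. Let $R>R_{cr}(P)$ and take a minimizer for $E_r$. If it has $J>R$, move it towards $\tilde W_1$ until $J=R$; this does not increase $D+J$. So some minimizer has $J\le R$. An arbitrarily small further move gives $J<R$, which proves $E_{sp}\le E_r$. The reverse inequality is immediate. ∎

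In particular, $C$ is the capacity of the architecture whenever a maximizer $P$ has $h(P)<p$.

**Corollary 1.** Every demapper of Sec. III satisfies
$$
C\le\max_{P\in\mathcal P}\Big[H(X)-\sum_jH(X_j|Y)\Big], \tag{7}
$$
where the signs are uniform and independent of the amplitudes. The strong converse at rate (7) also holds for continuous outputs under sign symmetry, if the levels are single bits, the LLRs have densities given each input, and the decoder maximizes the correlation with the LLRs.

*Proof.* The bound follows from $H(Z_j|\Lambda_j)\ge H(X_j|Y)$.

For the second claim, orient each LLR so that positive values favor the transmitted bit. Correct decoding requires a nonnegative sum on the support of every nonzero $w\in\ker\mathbf H$. Round the oriented LLRs strictly upwards to the set
$$
\{\pm\delta/2,\pm3\delta/2,\dots,\pm K\}\cup\{+\infty\}.
$$
All these sums become positive. Two vectors with this property and equal magnitudes cannot have sign patterns that differ by such a $w$, because their sums on its support would be opposite. Hence Lemma 3 holds for the rounded variables.

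Spread each finite rounded value uniformly over an interval of length $\delta$ centered on it. This leaves the entropy of the sign given the magnitude unchanged. The resulting laws converge in total variation to the original ones as $\delta\to0$ and $K\to\infty$. The conditional entropies of the binary sign therefore converge, uniformly in $P$. ∎

Thus the bit-metric decoding rate of [2], [3] cannot be exceeded in this model, even by a matcher designed for the code.

## V. Hidden Constraints: Third-Order Converse

From here on we make three assumptions.

**(A1)** $P_{Y|X}(y|x)>0$ for all $x,y$.

**(A2)** $J$ has a maximizer $P^*>0$ in $\mathcal P$ that meets all constraints with equality, and for some $\gamma>0$ and all $P\in\mathcal P$,
$$
J(P)\le C-\gamma\Delta(P),\qquad \Delta(P)=\|P-P^*\|^2+\sum_\nu|\Gamma_\nu-\mathbb E_Pf_\nu|.
$$

For CCDM with $P^*>0$, (A2) holds trivially. For a power constraint it holds if the maximizer is unique and positive, the Lagrange multiplier is positive, and the Hessian is negative definite along the constraint.

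Put $T^*=P^*\times W$. With conditional laws computed under $P\times W$, define
$$
u_P(\xi)=-\sum_j\log P_{Z_j|\Lambda_j}(z_j|\lambda_j),\qquad V(P)=\sum_aP(a)\operatorname{Var}[u_P(\xi)\mid a].
$$
Write $u=u_{P^*}$ and $V=V(P^*)$.

**(A3)** $V>0$.

**Definition 1 (Hidden Constraints).** Let $\imath(a)=-\log P^*(a)$, and let $\mathcal F$ be the span of $1$, $\imath$ and the $f_\nu$. A function $f\in\mathcal F$ is *visible* if there are functions $\phi_j$ with
$$
f(a)=\sum_j\phi_j(\lambda_j,z_j)\qquad\text{for all }(a,\xi)\in\Omega.
$$
Let $\mathcal F_v$ be the subspace of visible functions, and put
$$
k_0=\dim\mathcal F-1,\qquad k=\dim\mathcal F-\dim\mathcal F_v.
$$

**Theorem 2.** Under (A1)–(A3), for every $\epsilon\in(0,1)$ and uniformly in $L$,
$$
\log M^*(n,\epsilon,L)\le nC-\sqrt{nV}Q^{-1}(\epsilon)+\frac{1-k}{2}\log n+\log L+O(1).
$$

*Proof.* **Choice of the Event:** Put
$$
F(T)=J(T)+\tfrac\gamma2\Delta(T_A),\qquad t=nC-\sqrt{nV}Q^{-1}(\epsilon)+t_0.
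$$
We apply Lemma 3 to $\mathcal E=\mathcal E_1\cup\mathcal E_2$, where
$$
\mathcal E_1=\{T:\|T-T^*\|\le\eta,\ nF(T)\le t\},\qquad \mathcal E_2=\{T:J(T)\le C-\gamma\eta^2/8\}.
$$
The constant $\eta$ is small, and the constant $t_0$ is large.

**Probability of the Event:** We claim that for large $n$ and every admissible $a^n$,
$$
\Pr[\hat T\in\mathcal E\mid a^n]\ge\epsilon+n^{-1/2}. \tag{8}
$$
Let $P$ be the type of $a^n$. If $\|P-P^*\|>\eta/2$, then $J(P)\le C-\gamma\eta^2/4+o(1)$, and $\mathcal E_2$ has probability tending to one uniformly.

Otherwise $\|\hat T-T^*\|\le\eta$ except with exponentially small probability. Near $P^*$ the functions $J$, $\Delta$ and $\sqrt{V(\cdot)}$ are Lipschitz, so $nJ(P)\le nC-\gamma n\Delta(P)+O(1)$. The condition $nF(\hat T)\le t$ says that $nh(\hat T)-nh(P)$ is at least
$$
\begin{aligned}
nJ(P)+\tfrac\gamma2n\Delta(P)-t
&\le\sqrt{nV}Q^{-1}(\epsilon)-\tfrac\gamma2n\|P-P^*\|^2-t_0+O(1)\\
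&\le\sqrt{nV(P)}\,Q^{-1}(\epsilon)-t_0+O(1).
\end{aligned}
$$
In the last step the quadratic term absorbs an error $O(\sqrt n\|P-P^*\|)$.

The difference $\mathbb E_{\hat T}u_P-h(\hat T)$ is a sum of conditional divergences. Bounding them by $\chi^2$-divergences gives
$$
nh(\hat T)\ge\sum_iu_P(\xi_i)-cn\|\hat T-P\times W\|^2.
$$
The sum has mean $nh(P)$ and variance $nV(P)$. Lemma 1 now yields (8) for large enough $t_0$.

**Reduction to a Lattice Sum:** By (5), the contribution of $\mathcal E_2$ to the sum in (4) is exponentially smaller than $2^t$. Put
$$
d_0=|\Omega|-1,\qquad d=\sum_j|\mathcal R_j|(|\mathcal B_j|-1).
$$
By (A1), all pairs $(\lambda_j,z_j)$ have positive probability under $T^*$. Hence on $\mathcal E_1$, (2) gives
$$
G(T)=O\big(n^{(d-d_0)/2}\,2^{n[J(T)-D(T)]}\big).
$$
Define
$$
\omega(T)=|t-nF(T)|+\tfrac\gamma2\,n\sum_\nu|\Gamma_\nu-\mathbb E_Tf_\nu|.
$$
On $\mathcal E_1$ we have $nJ(T)=t-\omega(T)-\frac\gamma2n\|T_A-P^*\|^2$. By Pinsker's inequality, the contribution of $\mathcal E_1$ is therefore $O(2^t\Sigma)$, where
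$$
\Sigma=n^{(d-d_0)/2}\sum_{T\in\mathcal E_1}\theta(\tau_T)\,2^{-\omega(T)}\,2^{-2cn\|T-T^*\|^2}. \tag{9}
$$
We show that $\Sigma=O(n^{-k/2})$.

**Analysis:** Let $\mathbb L_0$ be the lattice of integer vectors on $\Omega$ with sum zero; it has rank $d_0$. Let $\mathbb L_1\supseteq\mathbb L_2$ be the kernels in $\mathbb L_0$ of the linear maps $\mu$ and $\tau$, with ranks $d_1$ and $d_2$.

Fix an output and change the input on one level. By (A1), this gives two elements of $\Omega$ whose $\xi$-parts differ in that level's error alone, in any prescribed way. Thus $\tau(\mathbb L_1)$ has full rank $d$, that is,
$$
d_1-d_2=d. \tag{10}
$$A function in $\mathcal F$ annihilates $\mathbb L_2$ exactly when it lies in the row space of $\tau$, which means that it is visible. So there is a sublattice $\mathbb L_3\subseteq\mathbb L_2$ of rank $k$ on which
$$
|\langle\imath,v\rangle|+\sum_\nu|\langle f_\nu,v\rangle|\ge c\|v\|. \tag{11}
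$$

Suppose $T,T'\in\mathcal E_1$ and $v=n(T-T')\in\mathbb L_3$. Then $h(T)=h(T')$, because $h$ depends only on $\tau$. Consequently
$$
n\big(F(T)-F(T')\big)=\langle\imath,v\rangle+O(\eta\|v\|)+O\Big(\sum_\nu|\langle f_\nu,v\rangle|\Big).
$$
For small $\eta$, this and (11) imply $\omega(T)+\omega(T')\ge c\|v\|$.

Choose $T'$ to minimize $\omega$ among the types of $\mathcal E_1$ in one coset of $\mathbb L_3$. Then $\omega(T)\ge c\|v\|/2$, so $2^{-\omega(T)}$ sums to $O(1)$ over that coset. By Lemma 2, uniformly in $\tau$,
$$
\sum_{T\in\mathcal E_1:\ \tau_T=\tau}2^{-\omega(T)}2^{-cn\|T-T^*\|^2}=O\big(n^{(d_2-k)/2}\big). \tag{12}
$$
It follows that
$$
\begin{aligned}
\Sigma&\overset{(a)}{\le}O\big(n^{(d-d_0+d_2-k)/2}\big)\sum_\mu\ \max_{T:\mu_T=\mu}2^{-cn\|T-T^*\|^2}\\
&\overset{(b)}{=}O\big(n^{(d-d_0+d_2-k)/2}\,n^{(d_0-d_1)/2}\big)\\
&\overset{(c)}{=}O(n^{-k/2}),
\end{aligned}
$$
where

- (a) spends half of the Gaussian factor in (12) and then uses $\sum\theta\le1$ for each $\mu$.
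- (b) is Lemma 2 for $\mathbb L_1\subseteq\mathbb L_0$.
- (c) is (10).

If $P_e\le\epsilon$, then (4) and (8) give $n^{-1/2}\le O(L2^tn^{-k/2}/M)$. This is the theorem. ∎

## VI. Probabilistic Amplitude Shaping: Coding Theorem and Third-Order Rate

For an output $y^n$ and a candidate $\bar x^n$, define the weight
$$
U(\bar x^n)=\sum_iu\big(\xi(\bar x_i,y_i)\big).
$$

**Lemma 4.** Assume (A1)–(A3), and let every output letter occur at least $cn$ times in $y^n$. Let $\psi_1,\dots,\psi_g$ be functions of the amplitude that are linearly independent modulo constants. The number of words with $U(\bar x^n)\le w$ and with each $\sum_i\psi_\nu(\bar a_i)$ in a prescribed interval of bounded length is $O(2^wn^{-(g+1)/2})$.

*Proof.* For each $y$, the function $q(x|y)=2^{-u(\xi(x,y))}$ is a positive probability distribution on $\mathcal X$. Consider the vectors
$$
\Psi(x,y)=\big(u(\xi(x,y)),\psi_1(a),\dots,\psi_g(a)\big).
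$$
The differences $\Psi(x,y)-\Psi(x',y)$ span $\mathbb R^{g+1}$. Otherwise $u(\xi(x,y))=\psi(a)+\beta(y)$ for some functions $\psi$ and $\beta$. Normalization of $q$ would make $\beta$ constant, contradicting $V>0$.

Choose $g+1$ independent differences. To each assign a set of order $n$ time indices carrying the relevant output $y$, with the sets disjoint. Draw $\bar x^n$ from $q^n(\cdot|y^n)$. Condition on everything except the choice between $x$ and $x'$ at those assigned indices where one of these two symbols occurs.

Except with exponentially small probability, each set retains order $n$ free choices. Then $\sum_i\Psi(\bar x_i,y_i)$ is an invertible affine image of $g+1$ independent binomial variables. It lies in any unit cube with probability $O(n^{-(g+1)/2})$.

A word has probability $2^{-U}$. Summing over unit intervals of $U$ below $w$ proves the lemma. ∎

**Theorem 3.** Assume (A1)–(A3) and $h(P^*)<p$. Then (1) holds for every $\epsilon\in(0,1)$, uniformly for $1\le L\le n^{k/2}$. It is attained by a matcher that does not depend on the FEC code.

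*Proof.* The converse is Th. 2.

**Code Construction:** Use the ensemble of Th. 1. Put
$$
w=r+\log L+\frac{1+k_0-k}{2}\log n,
$$
and let $r$ be the least integer for which
$$
w\ge nh(P^*)+\sqrt{nV}Q^{-1}(\epsilon)+t_0,
$$
with $t_0$ a large constant. Since $0<h(P^*)<p$, we have $0\le r\le pn$ for large $n$.

**Encoder:** Consider the affine space
$$
\mathcal N=\{P:\mathbb E_Pf=\mathbb E_{P^*}f\text{ for all }f\in\mathcal F\},
$$
of dimension $|\mathcal A|-1-k_0$. Near $P^*$ it is contained in $\mathcal P$. The matcher uses the set $\mathcal D$ of all amplitude sequences whose type is within $2n^{-1/2}$ of $P^*$ and within $B/n$ of $\mathcal N$.

Every distribution is within $B/n$ of a type. Comparing volumes in $\mathcal N$ shows that at least $cn^{(|\mathcal A|-1-k_0)/2}$ types qualify. Each of them has
$$
nH(P)=n\mathbb E_P\imath-nD(P\|P^*)=nH(P^*)+O(1).
$$
Hence (2) gives
$$
|\mathcal D|\ge c\,n^{-k_0/2}\,2^{nH(P^*)}. \tag{13}
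$$
We transmit all $M=|\mathcal D|2^{pn-r}$ codewords with amplitudes in $\mathcal D$.

**Decoder:** Fix a basis of $\mathcal F_v$. For $f$ in this basis, the sum $\sum_if(\bar a_i)$ of a candidate can be computed from its interleaved error pattern and the reliabilities. The same is true of $U$.

The FEC decoder keeps the patterns with the observed syndrome for which each of these sums is within $B\|f\|$ of $n\mathbb E_{P^*}f$. The true pattern passes this test. The decoder lists up to $L$ candidates of smallest weight, breaking ties by a fixed order on patterns. It satisfies (3). The final stage selects the first entry whose amplitudes belong to $\mathcal D$.

**Analysis:** By (A1), the output satisfies the hypothesis of Lemma 4 except with exponentially small probability. Let $U$ now denote the weight of the transmitted word. An error requires one of two events.

- At least $L$ other codewords pass the test and have weight at most $U$. Lemma 4 with $g=k_0-k$, (6) and Markov's inequality bound the conditional probability by $O(2^{U-w})$.
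- Another codeword has amplitudes in $\mathcal D$ and weight at most $U$. Lemma 4 with $g=k_0$ gives $O(2^{U-r}n^{-(1+k_0)/2})$. This is $O(2^{U-w})$ because $L\le n^{k/2}$.

Let $\bar u(a)=\mathbb E[u(\xi)|a]$. The gradient of $J$ at $P^*$ is $\imath-\bar u$, up to a constant. It vanishes in every direction that preserves the total mass and all $\mathbb Ef_\nu$. Hence $\bar u\in\mathcal F$. For each $a^n\in\mathcal D$, the weight $U$ therefore has mean $nh(P^*)+O(1)$ and variance $nV+O(\sqrt n)$.

By the Berry–Esseen theorem, $U$ falls in any unit interval with probability $O(n^{-1/2})$. Up to an exponentially small term, the ensemble error probability is thus at most
$$
\mathbb E\min\{1,c\,2^{U-w}\}\le\Pr[U>w]+O(n^{-1/2})\le\epsilon-n^{-1/2}
$$
for large enough $t_0$. Some pair $(\mathbf H,\sigma)$ does at least as well as the average. Substituting $r$ and (13) into $\log M=\log|\mathcal D|+pn-r$ gives (1). ∎

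**Corollary 2.** In Th. 3, suppose that the levels are single bits, and that on each amplitude level some reliability occurs with both hard decisions. Then $k=k_0$, which gives the following values.

| Shaping constraint | Third-order term for $L=1$ | Least list size for $\frac12\log n$ |
|---|---|---|
| None, $P^*$ uniform | $\frac12\log n$ | $1$ |
| None, $P^*$ nonuniform | $0$ | $\Theta(\sqrt n)$ |
| Power, $P^*$ Maxwell–Boltzmann | $0$ | $\Theta(\sqrt n)$ |
| Power, any other $P^*$ | $-\frac12\log n$ | $\Theta(n)$ |
| CCDM | $(1-\lvert\mathcal A\rvert/2)\log n$ | $\Theta(n^{(\lvert\mathcal A\rvert-1)/2})$ |

*Proof.* Changing bit $j$ from 0 to 1 changes a visible function by
$$
(-1)^{\hat x_j(y)}\big[\phi_j(\lambda_j(y),1)-\phi_j(\lambda_j(y),0)\big]
$$
for every $y$. Two outputs with equal reliability and opposite decisions force this change to vanish. So only constants are visible. ∎

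**Remark 2.** A power constraint can be met without the rounding tolerance. Moving $\mathcal N$ by $O(1/n)$ towards lower power changes only the $O(1)$ terms in the proof.

**Remark 3.** The loss occurs even when $C$ and $V$ are the capacity and dispersion of the channel itself. Let $Y$ consist of three independent bits with means $1/6$, $1/18$ and $1/2$, the last being the sign. Let $Z$ consist of three further independent bits of mean $0.05$. Define $P_{Y|X}$ and $P^*$ by $X=Y\oplus Z$.

Use $m=1$, $\hat x(y)=y$ and a constant reliability. Constrain the cost
$$
f(a)=D(P_{Y|X=(a,s)}\|P_Y)
$$
by $\Gamma=\mathbb E_{P^*}f$. An input $P$ with output law $P_Y'$ has
$$
J(P)\le I(X;Y)=\mathbb E_Pf-D(P_Y'\|P_Y),
$$
with equality at $P^*$. The channel matrix is invertible, so (A2) holds. Also (A1) and (A3) hold, and $h(P^*)<0.86$.

Only constants are visible, and $f=\imath+1-\bar u$. As affine functions of the amplitude bits, $\imath$ has coefficients approximately $(2,3.17)$, while those of $\bar u$ are proportional to approximately $(0.198,0.469)$. Thus $k=2$.

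For this channel the decoder of [1] with prior $P^*$ minimizes Hamming distance. With every affine code of Sec. III and every matcher, it carries at least $\log n-O(1)$ fewer bits than the list scheme of Th. 3.

## VII. Mismatched MAP Decoding: Converse for Most Codes

An exact symbol-metric demapper can make constraints visible, so that $k<k_0$. The decoder of Th. 3 exploits this. We now show that a decoder which simply minimizes $U$ over the FEC code does not, for most codes. For $m=1$ and exact posteriors under $P^*$, this is the mismatched MAP decoder of [1] with prior $P^*$.

**Theorem 4.** Assume (A1)–(A3), fix $\epsilon\in(0,1)$, and use this decoder with $L=1$. For every $r$ and all but a fraction $1/\log n$ of the admissible matrices $\mathbf H$, every codebook with $P_e\le\epsilon$ satisfies
$$
\log M\le nC-\sqrt{nV}Q^{-1}(\epsilon)+\frac{1-k_0}{2}\log n+O(\log\log n).
$$
If $h(P^*)<p$, some code attains the first three terms within $O(1)$ under this decoder.

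*Proof.* For achievability, omit the tests in the proof of Th. 3 and replace $k$ by $k_0$.

For the converse, write $\lesssim$ for an inequality up to a power of $\log n$. The sum $\Sigma$ in (9) does not depend on the codebook. By Markov's inequality and the proof of Th. 2, it suffices to show $\mathbb E_{\mathbf H}\Sigma\lesssim n^{-k_0/2}$.

Since $\theta\le1$, we may discard the types with $\|T-T^*\|>n^{-1/2}\log n$ or $\omega(T)>\log^2n$. For a remaining type put $U=n\mathbb E_Tu$ and $N=N(\tau_T)$. By (2), $\log N=U-O(\log^2n)$.

Fix compatible reliabilities, and let $N_<$ be the number of patterns of weight below $U$. By (A3), the weight is a nonconstant linear function on the $d$-dimensional lattice of conditional type counts. Consider the counts within distance $\sqrt n/\log n$ of $n\tau_T$ whose weight is smaller than $U$ by at most a suitable constant. There are at least $c(\sqrt n/\log n)^{d-1}$ of them.

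Each has at least $cN$ patterns. Indeed, $nh$ equals the weight minus a divergence term whose gradient in the counts is $O(n^{-1/2}\log n)$ in this region. Thus
$$
N/N_<\lesssim n^{-(d-1)/2}.
$$

Next we claim
$$
\mathbb E\,\theta(\tau_T)\le4\min\Big\{\frac N{2^r},\ \frac N{N_<},\ \frac{2^r}{N_<}\Big\}. \tag{14}
$$
The factor 4 allows us to drop the rank requirement on $\mathbf H$. The three bounds are then obtained as follows.

- The first is $\kappa\le1$.
- A pattern is decoded only if none of the $N_<$ lighter patterns shares its syndrome. These collision events are pairwise independent, so Chebyshev's inequality gives $\mathbb E\kappa\le2^r/N_<$.
- By the Cauchy–Schwarz and Jensen inequalities, the lighter patterns occupy on average at least $2^r/(1+2^r/N_<)$ syndromes. On average at most $2^{2r}/N_<$ syndromes remain for patterns of type $\tau_T$.

The first and third bounds in (14) let us discard the types with $|U-r|>\log^3n$. For the rest, the quantities $n\mathbb E_Tu$, $n\mathbb E_T\imath$ and $n\mathbb E_Tf_\nu$ lie in fixed intervals of length $O(\log^3n)$.

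By (A3), $u$ is not a function of the amplitude. These quantities therefore span $k_0+1$ independent functionals on $\mathbb L_0$, and the number of remaining types is $\lesssim n^{(d_0-k_0-1)/2}$. The second bound in (14) now gives
$$
\mathbb E\Sigma\lesssim n^{(d-d_0)/2}\,n^{-(d-1)/2}\,n^{(d_0-k_0-1)/2}=n^{-k_0/2}.\qquad∎
$$

## VIII. Future Work

When $k<k_0$, the coefficient $(1-k_0)/2$ for the mismatched MAP decoder is proved here only for most codes. We do not know whether an exceptional linear code can beat it. It also remains to treat the case $h(P^*)\ge p$, where the signs leave no room for the parity, and to find the polynomial prefactor in Th. 1.
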